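# Limits to the robustness of symmetric performance metrics under class imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matthews' correlation coefficient (MCC), Cohen's $\kappa$ and the $F_1$-score do not change when true and predicted labels are exchanged. Their recently proposed robust modifications for imbalanced data all lose this symmetry. We show that the loss is unavoidable, and we determine how much robustness symmetry permits. Consider all monotone, symmetric metrics which do not penalize additional true negatives. For given class-conditional densities $f_0,f_1$, some such metric keeps the sensitivity and specificity of its Bayes classifier away from $0$ as the minority proportion vanishes if and only if $\mathrm P_1(f_1/f_0>\delta)=O(1/\delta)$. The MCC does so whenever this tail is $o(1/\delta)$, and no single metric covers all tails of order $1/\delta$. In quadratic discriminant analysis, the whole class fails once the minority variance exceeds twice the majority variance in some direction. In linear discriminant analysis with Mahalanobis distance $\Delta\to\infty$, the best sensitivity that can be guaranteed for all class proportions, subject to a fixed specificity above $1/2$, is $(e^{3/2}+o(1))\,\Phi(-\Delta)$. It decreases as the classes become better separated, and the MCC attains it.

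## 1 Introduction

A performance metric that is used to tune a decision threshold determines which classifier is learned. Holzmann and Klar (2024) study this classifier as the proportion $\pi$ of positives tends to $0$, with the class-conditional distributions held fixed. They find numerically that in linear and quadratic discriminant analysis (LDA and QDA), the MCC, Cohen's $\kappa$, the F-score and the Jaccard coefficient all lead to very small sensitivities. They then construct modifications whose optimal density-ratio thresholds are provably bounded.

The MCC, $\kappa$, $F_1$ and the Jaccard coefficient measure the similarity of two labelings, without regard to which of them is the truth. None of the modifications has this property. We ask whether this is an accident of the construction: *can a symmetric measure of similarity be robust to class imbalance, and which one comes closest?*

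The question matters because symmetry is a standard requirement. Gösgens et al. (2021) list it among the properties of a good classification measure, and it is the property that separates the family they recommend from balanced accuracy.

We answer the question for all metrics that are monotone, symmetric and nondecreasing in the number of true negatives, with no assumption on their functional form. At any fixed $\pi$, each such metric favours precision over recall. This creates a barrier at tails $\mathrm P_1(f_1/f_0>\delta)$ of order $1/\delta$, roughly where the $\chi^2$-divergence of the two classes becomes infinite. The MCC reaches the barrier. Under LDA, its worst-case sensitivity is asymptotically the best in the class, including the constant. Thus the small sensitivities reported for the MCC cannot be repaired within this class.

The paper proceeds as follows. Section 2 illustrates the argument numerically, and Section 3 introduces the class of metrics. Section 4 establishes the barrier for general distributions. Section 5 treats QDA and LDA, and Section 6 concludes. The longer proofs are in Appendix A.

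We close the introduction with further related work. Nikolopoulos (2025) discusses the collapse of optimal thresholds for several standard metrics and proposes asymmetric replacements. His requirement of interior thresholds is close to our notion of stability. In forecast verification, Ferro and Stephenson (2011) study the degeneration of the values of scores for rare events, and Ebert and Milne (2022) argue on conceptual grounds for an asymmetric score. As a function of the threshold, the MCC is proportional to the population objective of higher criticism. In normal shift models, Donoho and Jin (2009) determine the leading order of its maximizer, and Klaus and Strimmer (2013) observe that the maximizer remains finite at $\pi=0$. The variance ratio $2$ also appears in the detection of sparse mixtures (Cai et al., 2011). These works analyse particular criteria. To our knowledge, bounds on the Bayes classifiers of the whole class, and the resulting optimality of the MCC, are new.

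## 2 Symmetry and class imbalance: A numerical illustration

**Example 1.** Consider LDA with $\Delta=3$, with $10^4$ positives and $10^7$ negatives. Classifier A thresholds $f_1/f_0$ at $1$ and has sensitivity and specificity $93\%$. Classifier B uses the threshold $e^{10.5}$ and has sensitivity $2.3\%$. Table 1 connects their expected confusion matrices.

| | true pos. | false pos. | false neg. | true neg. |
|---|---:|---:|---:|---:|
| Classifier A | 9,332 | 668,072 | 668 | 9,331,928 |
| Exchange truth and prediction | 9,332 | 668 | 668,072 | 9,331,928 |
| Add true negatives | 9,332 | 668 | 668,072 | 677,403,332 |
| Rescale to the original size | 138 | 10 | 9,862 | 9,999,990 |
| Classifier B | 228 | 3 | 9,772 | 9,999,997 |

*Table 1: Confusion matrices for Example 1, rounded to integers.*

For a symmetric metric that does not penalize true negatives, none of the three steps lowers the value. Classifier B has the same class sizes as the fourth row and makes fewer errors of both kinds. Hence every such monotone metric prefers B to A.

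## 3 Binary classification and similarity coefficients

### 3.1 Binary classification

Throughout, the class-conditional distributions $\mathrm P_0\ne\mathrm P_1$ are mutually absolutely continuous, with density ratio $L=f_1/f_0$. A classifier is a measurable map $\phi$ into $[0,1]$, so randomization is allowed. Its false positive rate is $x=\mathrm E_0\phi$, its specificity is $1-x$, and its sensitivity, or recall, is $y=\mathrm E_1\phi$. We exclude the trivial classifiers $\phi\equiv0$ and $\phi\equiv1$, so that $x,y\in(0,1)$.

Together with $(0,0)$ and $(1,1)$, the attainable points $(x,y)$ form a compact convex set (Lehmann and Romano, 2005, Section 3.2). Its upper boundary is the ROC curve $R$, an increasing concave bijection of $[0,1]$. We write
$$\phi_\delta=\mathbf 1(L>\delta),\qquad \psi(\delta)=\mathrm P_1(L>\delta).$$
Since $y-\delta x=\mathrm E_0[\phi\,(L-\delta)]$, every classifier satisfies
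$$y\le\delta x+\psi(\delta),\qquad\delta>0.\tag{3.1}$$

Let $\rho=\pi/(1-\pi)$, and let $\gamma=\pi y+(1-\pi)x$ be the proportion of predicted positives. The probabilities of true positives, false positives, false negatives and true negatives are
$$(a,b,c,d)=\big(\pi y,\ (1-\pi)x,\ \pi(1-y),\ (1-\pi)(1-x)\big).\tag{3.2}$$
The odds of recall and of precision are
$$r=\frac ac=\frac y{1-y},\qquad p=\frac ab=\frac{\rho y}x.$$

### 3.2 Similarity coefficients

A performance metric is a real function $\widetilde M(a,b,c,d)$ on $(0,\infty)^4$ that is invariant under common scaling of its arguments. Its value at (3.2) is denoted by $M_\pi(x,y)$. A Bayes classifier is a maximizer of $M_\pi$. If a metric is also defined for the trivial classifiers, any maximizer is either trivial or a Bayes classifier in our sense, so their exclusion does not affect the negative results below.

**Assumption C (Consistency).** *For each $\pi$, the function $M_\pi(x,y)$ is strictly decreasing in $x$ and strictly increasing in $y$.*

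**Assumption S (Symmetry).** *$\widetilde M(a,b,c,d)=\widetilde M(a,c,b,d)$.*

**Assumption N (True negatives).** *If $ad\ge bc$ and $d'\ge d$, then $\widetilde M(a,b,c,d')\ge\widetilde M(a,b,c,d)$.*

We call a metric satisfying C, S and N a *similarity coefficient*. Assumption C is the monotonicity used by Holzmann and Klar (2024), without differentiability. It implies that Bayes classifiers satisfy $y=R(x)>x$. Conditions like S and N are classical (Baulieu, 1989), and N is a weak form of one part of the strong monotonicity of Gösgens et al. (2021).

**Example 2.** Accuracy, $F_1$, the Jaccard coefficient and Yule's coefficients are similarity coefficients. So is Cohen's $\kappa$, where N follows from
$$\frac\kappa{1-\kappa}=\frac{2(ad-bc)}{(b+c)(a+b+c+d)}.$$
Next, consider Youden's index and its transpose,
$$J=\frac a{a+c}+\frac d{b+d}-1=y-x,\qquad K=\frac a{a+b}+\frac d{c+d}-1=\frac{\pi(1-\pi)}{\gamma(1-\gamma)}\,J.$$
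Both increase in $a,d$ and decrease in $b,c$. Hence the power mean $G_m$ of order $m\in\mathbb R$ of $|J|$ and $|K|$, equipped with their common sign, is a similarity coefficient. This is the family recommended by Gösgens et al. (2021). The geometric mean $G_0$ is the MCC, which equals $\sqrt{\pi(1-\pi)}\,H_\pi$ with
$$H_\pi=\frac{y-x}{\sqrt{\gamma(1-\gamma)}}.\tag{3.3}$$

## 4 Similarity coefficients under class imbalance

**Robust and stable metrics.** Holzmann and Klar (2024) call a metric robust if $-\partial_xM_\pi/\partial_yM_\pi$ is bounded uniformly in $x$, $y$ and $\pi\le1/2$. No differentiable similarity coefficient has this property. Indeed, at $a=b=c=\pi/2$, symmetry gives $\partial_b\widetilde M=\partial_c\widetilde M=:-\ell$, and N gives $\partial_d\widetilde M\ge0$. Euler's identity for homogeneous functions then yields $\partial_a\widetilde M\le2\ell$. Therefore
$$\partial_yM_\pi\le3\pi\ell,\qquad-\partial_xM_\pi\ge(1-\pi)\ell,$$
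and the quotient, if defined, is at least $1/(3\rho)$.

This calculation says little about a fixed classification problem, whose ROC curve need not pass through the points used. We therefore study the Bayes classifiers directly. Call a metric *stable at $(\mathrm P_0,\mathrm P_1)$* if there is $\varepsilon>0$ such that, for all sufficiently small $\pi$, Bayes classifiers exist and all have sensitivity and specificity at least $\varepsilon$.

### 4.1 Reflecting precision and recall

The steps in Table 1 reflect a point of the precision-recall plane in the diagonal.

**Lemma 3.** *Let $M$ be a similarity coefficient, and suppose that $x\le y$ and $p\le r$. Put*
$$y^\dagger=\frac p{1+p},\qquad x^\dagger=\frac{\rho\,y^\dagger}r.$$
*Then $M_\pi(x^\dagger,y^\dagger)\ge M_\pi(x,y)$. If $(x,y)$ belongs to a Bayes classifier, then*
$$R(x^\dagger)\le y^\dagger\qquad\text{and}\qquad\psi(r/\rho)<p.\tag{4.1}$$

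*Proof.* The hypotheses mean that $ad\ge bc$ and $b\ge c$. In the matrix $(a,c,b,d)$, the ratio of positives to negatives is
$$\frac{a+b}{c+d}\ge\frac{a+c}{b+d}=\rho.$$
Choose $d'\ge d$ with $(a+b)/(c+d')=\rho$. The matrix $(a,c,b,d')$ has class proportion $\pi$, sensitivity $a/(a+b)=y^\dagger$ and false positive rate $\rho c/(a+b)=x^\dagger$. By S and N, its value is at least $M_\pi(x,y)$.

For a Bayes classifier, Assumption C now gives $R(x^\dagger)\le y^\dagger$. Let $\delta=r/\rho$. If $\psi(\delta)\ge y^\dagger$, then the classifier $(y^\dagger/\psi(\delta))\,\phi_\delta$ has sensitivity $y^\dagger$ and false positive rate less than $y^\dagger/\delta=x^\dagger$. This contradicts optimality, so $\psi(\delta)<y^\dagger<p$. ∎

### 4.2 The barrier and the optimality of the MCC

The $\chi^2$-divergence of $\mathrm P_1$ from $\mathrm P_0$ equals $\mathrm E_1L-1$. If it is finite, then $\delta\psi(\delta)\to0$ as $\delta\to\infty$.

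**Theorem 4.**

*(a) If $\delta\psi(\delta)\to0$, then the MCC is stable at $(\mathrm P_0,\mathrm P_1)$.*

*(b) Some similarity coefficient is stable at $(\mathrm P_0,\mathrm P_1)$ if and only if $\delta\psi(\delta)$ is bounded.*

*(c) Suppose that $\delta\psi(\delta)\to\infty$. For each $\varepsilon>0$ there is $\pi_0>0$ such that, for $\pi<\pi_0$, every Bayes classifier of every similarity coefficient has sensitivity or specificity less than $\varepsilon$.*

*(d) No single similarity coefficient is stable at all pairs for which $\delta\psi(\delta)$ is bounded.*

*Proof.* (a) Let $\pi\le1/2$. The classifier $\phi_1$ has $H_\pi\ge2J(\phi_1)>0$, so only classifiers with $y>x$ compete. For these, $\gamma\ge x$ and $1-\gamma\ge(1-x)/2$, whence
$$H_\pi\le\sqrt2\,\frac{y-x}{\sqrt{x(1-x)}}.$$
The right side tends to $0$ as $x\to1$. For $\eta>0$ and $\delta=\eta/\sqrt x$, inequality (3.1) gives $y/\sqrt x\le\eta+\delta\psi(\delta)/\eta$. So the right side also tends to $0$ as $x\to0$, uniformly over classifiers. Hence there is $\varepsilon>0$, independent of $\pi$, such that all classifiers with $x\notin[\varepsilon,1-\varepsilon]$ are worse than $\phi_1$. The maximum is attained by compactness, and every maximizer satisfies $y>x\ge\varepsilon$ and $1-x\ge\varepsilon$.

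(c) and necessity in (b). Suppose that a Bayes classifier has sensitivity and specificity at least $\varepsilon$. Since $y=R(x)$, we have $x,y\in[\eta,1-\eta]$ for some $\eta>0$ depending only on $\varepsilon$ and $R$. Then $r\le1/\eta$ and $p\le\rho/\eta$. If $\rho\le\eta$, we also have $\rho(1-y)\le x$, that is, $p\le r$. By (4.1) and the monotonicity of $\psi$,
$$\delta\psi(\delta)<\eta^{-2}\qquad\text{for }\delta=\frac1{\eta\rho}.$$
Both assertions follow.

Sufficiency in (b). Let $B=\sup_{\delta>0}\delta\psi(\delta)$. Minimizing over $\delta$ in (3.1) gives $y^2\le4Bx$ for every classifier. Choose a point $(x_0,y_0)\in(0,1)^2$ on the ROC curve with $r_0=y_0/(1-y_0)>8B$, and let $\vartheta=y_0/x_0>1$. Take a continuous, strictly increasing function $g$ on $[0,\infty)$ such that
$$g(t)\le t,\qquad g(t)=t\ \text{ for }t\le r_0,\qquad g_\infty:=\sup g<\vartheta r_0.$$
Then $\widetilde M=g(a/b)\,g(a/c)=g(p)g(r)$ is a similarity coefficient. For small $\rho$, its value at $(x_0,y_0)$ is $\rho\vartheta r_0$. If $y\le1/2$, its value is at most $pr\le8B\rho<\rho\vartheta r_0$. If $x>g_\infty/(\vartheta r_0)$, its value is at most $\rho g_\infty/x<\rho\vartheta r_0$. By compactness, Bayes classifiers exist, and they satisfy $y>1/2$ and $x\le g_\infty/(\vartheta r_0)<1$.

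Part (d) is proved in Appendix A.1. ∎

Parts (a) and (d) express the optimality of the MCC. Let $\Psi$ be any positive function such that $\delta\Psi(\delta)$ has a limit in $[0,\infty]$. *If some similarity coefficient is stable at all pairs with $\psi=O(\Psi)$, then so is the MCC.* Indeed, (d) forces the limit to be $0$.

**Remark 5 (The assumptions).** Neither S nor N can be dropped. Youden's $J$ satisfies C and N, and the covariance $\pi(1-\pi)J$ satisfies C and S. Both are stable at every pair.

On the other hand, constant error weights do not help. Suppose that S is replaced by $\widetilde M(a,b,c,d)=\widetilde M(a,\omega c,b/\omega,d)$ for some $\omega>0$, which holds for the $F_\beta$-score with $\omega=\beta^2$. Lemma 3 then holds, with the same proof, if $\rho$ is replaced by $\omega\rho$ in $p$, in $x^\dagger$ and in (4.1). Hence the negative statements of Theorem 4 hold for each fixed $\omega$.

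**Remark 6 (Other power means).** If $L$ is essentially unbounded, as in LDA, then $G_m$ is unstable for every $m\ne0$. To see this, note that classifiers with $\eta\le x<y\le1-\eta$ have $K=O(\pi)$ and $J\le J(\phi_1)<1$.

For $m>0$, their value is at most $2^{-1/m}J(\phi_1)+o(1)$. They are beaten by $\phi_\delta$ with $\delta=\pi^{-2}$, for which $K\to1$.

For $m<0$, their value is $O(\pi)$. They are beaten by $\phi_\delta$ with a large fixed $\delta$, for which $\lim_{\pi\to0}G_m/\pi\ge2^{-1/m}(\delta-1)$.

## 5 Quadratic and linear discriminant analysis

### 5.1 QDA

For normal distributions, the condition in Theorem 4(b) can be decided completely.

**Theorem 7.** *Let $\mathrm P_i=\mathcal N(\mu_i,\Sigma_i)$ with $\Sigma_i$ invertible, and put $D=2\Sigma_0-\Sigma_1$.*

*(a) A stable similarity coefficient exists if and only if $D$ is positive semidefinite, $\dim\ker D\le2$ and $\mu_1-\mu_0\perp\ker D$. If these conditions hold with $\dim\ker D\le1$, the MCC is stable. If they fail, Theorem 4(c) applies.*

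*(b) Suppose that the largest eigenvalue $\lambda$ of $\Sigma_0^{-1}\Sigma_1$ exceeds $2$, and fix $s\in(0,1)$. As $\pi\to0$, uniformly over similarity coefficients, every Bayes classifier with specificity at least $s$ has sensitivity at most $\pi^{1/\lambda-o(1)}$.*

The proof is in Appendix A.2. The two QDA scenarios of Holzmann and Klar (2024) have $\lambda\approx2.78$ and $\lambda\approx2.67$. Thus no similarity coefficient is stable in either of them.

### 5.2 LDA

Now let $\Sigma_0=\Sigma_1=\Sigma$ and $\Delta^2=(\mu_1-\mu_0)^\top\Sigma^{-1}(\mu_1-\mu_0)$, and let $\Phi$ be the standard normal distribution function. The MCC is stable, but the resulting guarantee can be weak. The limiting thresholds tabulated by Holzmann and Klar (2024) correspond to sensitivities of about $0.33$, $0.088$ and $0.0057$ for $\Delta=1,2,3$. We show that this deterioration is forced by the assumptions.

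The *break-even value* at $\pi$ is the sensitivity of the threshold classifier whose precision equals its recall. A threshold classifier has at most this sensitivity exactly when $\gamma\le\pi$.

**Theorem 8.** *Consider LDA.*

*(a) For every $\pi\in(0,1/2)$, the MCC has a Bayes classifier, and each of its Bayes classifiers has specificity at least $\Phi(\Delta/2)$. If $\tau<3/2$ and $\Delta\ge\Delta_0(\tau)$, each has sensitivity at least $\Phi(-\Delta+\tau/\Delta)$.*

*(b) Let $\tau>3/2$, $s\in(1/2,1)$ and $\Delta\ge\Delta_0(\tau,s)$. Let $\pi_\Delta=\exp(-2\Delta^2+O(\log\Delta))$ be the proportion at which the break-even value is $\Phi(-\Delta+\tau/\Delta)$. For every $\pi\in[\pi_\Delta,\Phi(-\Delta)]$ and every similarity coefficient, each Bayes classifier with specificity at least $s$ has sensitivity at most the break-even value at $\pi$.*

The proof is in Appendix A.3. To state the consequence, fix $s\in(1/2,1)$. Let $\mathcal M_{s,\Delta}$ consist of the similarity coefficients that have, for every $\pi\in(0,1/2)$, a Bayes classifier with specificity at least $s$. Let $S_\Delta(M)$ be the infimum of the sensitivities of all Bayes classifiers of $M$ over $\pi\in(0,1/2)$.

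**Corollary 9.** *For large $\Delta$ the MCC belongs to $\mathcal M_{s,\Delta}$, and as $\Delta\to\infty$,*
$$\sup_{M\in\mathcal M_{s,\Delta}}S_\Delta(M)\ \sim\ S_\Delta(\mathrm{MCC})\ \sim\ e^{3/2}\,\Phi(-\Delta).$$

*Proof.* Use Theorem 8(a) for the lower bound and Theorem 8(b) at $\pi=\pi_\Delta$ for the upper bound. Since $\Phi(-\Delta+\tau/\Delta)\sim e^\tau\Phi(-\Delta)$, the claim follows by letting $\tau\to3/2$ from either side. ∎

The supremum allows the metric to be designed for the given $\Delta$. For $\Delta=3$, the asymptotic formula gives about $0.006$, close to the value $0.0057$ above.

## 6 Conclusions

A metric that treats truth and prediction alike, and does not penalize true negatives, favours precision over recall. This limits its robustness to class imbalance. The MCC reaches the limit, both in the tails it can handle and in its worst-case sensitivity under LDA. Where symmetry is required, this is a new reason to choose the MCC. Where the minority class must be detected at all class proportions, S or N has to be given up, as the robust metrics of Holzmann and Klar (2024) do with S.

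Our results concern population quantities. They apply to a fitted score by taking the score as the feature, provided that its class-conditional distributions are mutually absolutely continuous. Natural extensions are explicit values of $\Delta_0$ in Theorem 8 and a corresponding barrier for more than two classes.

## A Proofs for Sections 4 and 5

### A.1 Proof of Theorem 4(d)

For $k\ge5$, define
$$R_k(x)=\begin{cases}\min\Big\{\dfrac{k\sqrt x}{1+k\sqrt x},\ \dfrac{1+x}2\Big\},&0\le x\le1/2,\\[2mm](1+x)/2,&1/2\le x\le1.\end{cases}$$
Near $x=1/2$ the minimum equals its second argument, so $R_k$ is an increasing concave bijection of $[0,1]$. It is the ROC curve of the pair in which $\mathrm P_0$ is uniform on $(0,1)$ and $\mathrm P_1$ has distribution function $R_k$. Call this pair $k$. The rates $(x,y)$ of $\phi_\delta$ satisfy $\delta x\le y\le k\sqrt x$, so $\delta\psi(\delta)\le y^2/x\le k^2$.

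Suppose that a similarity coefficient is stable at all these pairs, and fix $k$. For small $\pi$, its Bayes classifiers for pair $k$ have $x,y\in[\eta,1-\eta]$ for some $\eta=\eta(k)>0$. Thus $p\to0$ and $x^\dagger\to0$ uniformly as $\pi\to0$, and eventually $p\le r$. The first inequality in (4.1) becomes $k\sqrt{x^\dagger}\le p$, that is,
$$k^2\le(1+p)\frac{pr}\rho=(1+p)\frac{y^2}{x(1-y)}.\tag{A.1}$$
If $x\le1/2$, then $r\le k\sqrt x$, so
$$\frac{y^2}{x(1-y)}=\frac{r^2(1-y)}x\le k^2(1-\eta).$$
This contradicts (A.1) for small $\pi$. Hence $x>1/2$ and $1-y=(1-x)/2$, and (A.1) gives $1-x\le8/k^2$.

Now $R_5\le R_k$, with equality on $[1/2,1]$. Therefore the same point $(x,y)$ is attainable and optimal for pair $5$. So for every $k$ and all sufficiently small $\pi$, pair $5$ has a Bayes classifier with specificity at most $8/k^2$. This contradicts stability at pair $5$. ∎

### A.2 Proof of Theorem 7

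After an affine transformation, $\mathrm P_1=\mathcal N(0,I)$ and $\mathrm P_0=\mathcal N(\nu,\operatorname{diag}(1/\lambda_j))$, where the $\lambda_j$ are the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. Let $\lambda=\max_j\lambda_j$. Under $\mathrm P_1$,
$$\log L=\text{const}+\frac12\sum_j\big(\lambda_j(Z_j-\nu_j)^2-Z_j^2\big)$$
with independent standard normal $Z_j$. For $\alpha>0$, the moment $\mathrm E_1L^\alpha$ is therefore finite if $\alpha(\lambda-1)<1$.

(a) If $\lambda<2$, that is, if $D$ is positive definite, then $\mathrm E_1L<\infty$ and $\delta\psi(\delta)\to0$.

If $\lambda>2$, then
$$\psi(\delta)=\delta^{-\alpha+o(1)},\qquad\alpha=1/(\lambda-1)<1.\tag{A.2}$$
The upper bound is Markov's inequality. For the lower bound, use the normal tail of one coordinate with $\lambda_j=\lambda$, and restrict the others to $[-1,1]$. Hence $\delta\psi(\delta)\to\infty$.

If $\lambda=2$, let $Z'$ and $\nu'$ collect the $k=\dim\ker D$ coordinates with $\lambda_j=2$. Then $\nu'=0$ if and only if $\mu_1-\mu_0\perp\ker D$. We have $L=VW$, where $V=\exp(|Z'-2\nu'|^2/2)$, and $W>0$ is independent of $V$ and has a finite moment of some order greater than $1$. If $\nu'\ne0$, then
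$$\delta\,\mathrm P_1(V>\delta)\ge\delta\,\Phi\big(2|\nu'|-\sqrt{2\log\delta}\big)\to\infty,$$
and so $\delta\psi(\delta)\to\infty$. If $\nu'=0$, the $\chi_k^2$ tail gives
$$\mathrm P_1(V>\delta)\sim\frac{(\log\delta)^{k/2-1}}{\Gamma(k/2)\,\delta}.$$
The lemma of Breiman (1965) states that $\mathrm P(VW>\delta)\sim\mathrm EW\cdot\mathrm P(V>\delta)$ for independent nonnegative $V,W$, if the tail of $V$ is regularly varying with index $-1$ and $W$ has a finite moment of order greater than $1$. Hence $\delta\psi(\delta)$ tends to $0$ for $k=1$, to a finite limit for $k=2$, and to $\infty$ for $k\ge3$. Theorem 4 now gives (a).

(b) Fix $0<\alpha_1<\alpha<\alpha_2<1$. Constants in $\lesssim$ depend only on $\alpha_1,\alpha_2,s$ and the distributions. Taking $\delta=y/(2x)$ in (3.1) and using (A.2) gives $y^{1+1/\alpha_1}\lesssim x$.

If $p>r$, then $x<\rho$, and hence $y\lesssim\rho^{\alpha_1/(1+\alpha_1)}$.

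If $p\le r$, then $1\le y/x\le r/\rho\lesssim y/\rho$, where we used $1-y\ge1-R(1-s)>0$. By (A.2) and (4.1),
$$(\rho/y)^{\alpha_2}\lesssim\psi(r/\rho)<\rho y/x\lesssim\rho\,y^{-1/\alpha_1}.$$
Thus $y\lesssim\rho^{(1-\alpha_2)/(1/\alpha_1-\alpha_2)}$.

As $\alpha_1,\alpha_2\to\alpha$, both exponents tend to $\alpha/(1+\alpha)=1/\lambda$. ∎

### A.3 Proof of Theorem 8

Parametrize the ROC curve by $w=(\log\delta)/\Delta-\Delta/2$, so that
$$y=\Phi(-w),\qquad x=\Phi(-w-\Delta).$$
Let $h(w)=\Phi'(w)/\Phi(-w)$ be the normal hazard function, and write $w_+=\max(w,0)$. We use the following standard facts. The function $h$ is strictly increasing, and $w_+<h(w)<w_++1$. As $w\to\infty$,
$$h(w)=w+\frac1w+O(w^{-3}),\quad h(-w)=O(e^{-w^2/2}),\quad h'(w)\to1,\quad h'(-w)\to0.\tag{A.3}$$

**Proof of (a).** Existence was shown in the proof of Theorem 4(a). The map $w\mapsto-\Delta-w$ sends $(x,y)$ to $(1-y,1-x)$ and preserves $J$. Moreover,
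$$\gamma-\tfrac12=\tfrac12(x+y-1)-(\tfrac12-\pi)J.$$
If $w<-\Delta/2$, then $x+y>1$, so the map strictly increases $|\gamma-1/2|$ and hence $H_\pi$. Every Bayes classifier therefore has $w\ge-\Delta/2$, which is the bound on the specificity.

Next, write
$$H_\pi=H_0\,\Big(1-\pi+\pi\frac yx\Big)^{-1/2}\Big(1-\pi+\pi\frac{1-y}{1-x}\Big)^{-1/2},\qquad H_0=\frac{y-x}{\sqrt{x(1-x)}}.$$
The ratios $y/x=\mathrm E_0[L\mid L>\delta]$ and $(1-y)/(1-x)=\mathrm E_0[L\mid L\le\delta]$ increase with $w$. It thus suffices to show that $H_0$ is strictly decreasing for $w\ge\Delta-\tau/\Delta$. Using $\Phi'(w+\Delta)=\Phi'(w)/\delta$, we obtain in this range
$$2\,\frac{\mathrm d}{\mathrm dw}\log H_0\le h(w+\Delta)-2(1-\delta^{-1})h(w)=\Delta-w+\frac1{w+\Delta}-\frac2w+O(\Delta^{-3}),$$
uniformly in $w$. The explicit terms on the right decrease in $w$. At $w=\Delta-\tau/\Delta$ they equal $(\tau-3/2)/\Delta+O(\Delta^{-3})$. So the derivative is negative for large $\Delta$.

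**Proof of (b).** All estimates are for large $\Delta$, with constants depending only on $\tau$ and $s$. Put
$$u(w)=\log r=\log\frac{\Phi(-w)}{\Phi(w)},\qquad v(w)=\log p=\log\rho+\log\frac{\Phi(-w)}{\Phi(-w-\Delta)}.$$
Then $-u'(w)=h(w)+h(-w)>0$ and $v'(w)=h(w+\Delta)-h(w)>0$. The break-even point $w_\rho$, where $u=v$, solves
$$\rho=\Phi(-w_\rho-\Delta)/\Phi(w_\rho)$$
and decreases in $\rho$. The odds $\rho_\Delta$ of $\pi_\Delta$ correspond to $w_*=\Delta-\tau/\Delta$, which gives $\log\rho_\Delta=-2\Delta^2+O(\log\Delta)$. For $\pi\in[\pi_\Delta,\Phi(-\Delta)]$ we have $0\le w_\rho\le w_*$.

Let $z=\Phi^{-1}(s)>0$. We must exclude all $w\in[z-\Delta,w_\rho)$. These satisfy $p<r$. Define $w^\dagger>w_\rho$ by $u(w^\dagger)=v(w)$, so that the classifier at $w^\dagger$ has sensitivity $y^\dagger$. Its false positive rate is less than $x^\dagger$ exactly when
$$v(w^\dagger)>u(w).\tag{A.4}$$
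By Lemma 3, it is enough to prove (A.4).

In Steps 1 and 2 we take $\rho=\rho_\Delta$ and find $w'$ with
$$u(w')>v(w)\qquad\text{and}\qquad v(w')>u(w).\tag{A.5}$$
The first inequality gives $w^\dagger>w'$, and the second then gives (A.4).

*Step 1: $w=w_*-t$ with $0<t\le\Delta/2$.* Put $A=\Delta-1/(2\Delta)$ and $\epsilon=\tau-3/2>0$. By (A.3), uniformly for $|\sigma|\le\Delta/2$,
$$-u'(w_*+\sigma)=A+\sigma-\frac\epsilon\Delta+O\Big(\frac{1+|\sigma|}{\Delta^2}\Big),\qquad v'(w_*+\sigma)=A+O\Big(\frac{1+|\sigma|}{\Delta^2}\Big).$$
By the intermediate value theorem, there is $t'\in(t/2,t)$ with $A(t-t')=(t^2+t'^2)/4$. Take $w'=w_*+t'$. Integrating from $w_*$, where $u=v$, we get
$$u(w')-v(w)=\frac{t^2-t'^2}4+\frac{\epsilon t'}\Delta+O\Big(\frac{t+t^2}{\Delta^2}\Big),$$
$$v(w')-u(w)=\frac{t^2-t'^2}4+\frac{\epsilon t}\Delta+O\Big(\frac{t+t^2}{\Delta^2}\Big).$$
Since $t-t'\ge t^2/(4\Delta)$ and $t^2\le t+t^3$, both expressions are at least
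$$\frac{t^3}{16\Delta}+\frac{\epsilon t}{2\Delta}-O\Big(\frac{t+t^3}{\Delta^2}\Big)>0.$$

*Step 2: $z-\Delta\le w\le\Delta/2$.* Uniformly for $\xi\in[-1,2]$, normal tail bounds give
$$u(\xi\Delta)=\frac{\Delta^2}2\,u_0(\xi)+O(\log\Delta),\qquad v(\xi\Delta)=\frac{\Delta^2}2\,v_0(\xi)+O(\log\Delta),$$
where $u_0(\xi)=-\xi|\xi|$ and $v_0(\xi)=(1+\xi)^2-\xi_+^2-4$. Write $w=\xi\Delta$ and $w'=\xi'\Delta$.

For $\xi\in[0,1/2]$, take $\xi'=(3-\xi^2)/2+1/50$. Then $v_0(\xi')-u_0(\xi)=1/25$ and
$$u_0(\xi')-v_0(\xi)=\frac{(1-\xi)^3(3+\xi)}4-\frac{3-\xi^2}{50}-\frac1{2500}>0.03.$$

For $\xi=\zeta-1$ with $z/\Delta\le\zeta\le1$, take $\xi'=2-\zeta/3$. Then
$$u_0(\xi')-v_0(\xi)=\frac{4\zeta}3-\frac{10\zeta^2}9\ge\frac{2\zeta}9,\qquad v_0(\xi')-u_0(\xi)=\frac{4\zeta}3-\zeta^2\ge\frac\zeta3.$$
Since $\zeta\Delta^2\ge z\Delta$, the leading terms dominate $O(\log\Delta)$ in both cases. This proves (A.5), and hence (A.4) for $\rho=\rho_\Delta$.

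*Step 3: larger $\rho$.* The function $q=u+v-\log\rho$ does not depend on $\rho$, and (A.4) is equivalent to $q(w^\dagger)>q(w)$. We have
$$q'(w)=h(w+\Delta)-2h(w)-h(-w).$$
On $[-\Delta/4,\Delta/2]$, the bounds on $h$ give $q'\ge\Delta/2-3>0$. On $[\Delta/2,\infty)$, (A.3) gives $q''=-1+o(1)$. Hence $q$ is strictly increasing and then strictly decreasing on $[-\Delta/4,\infty)$. For $w=(\zeta-1)\Delta$ with $z/\Delta\le\zeta\le3/4$, the expansions in Step 2 give
$$q(0)-q(w)=\zeta(1-\zeta)\Delta^2+O(\log\Delta)>0.$$
Together, these facts show that $q(w_+)\ge q(w)$ for all $w\ge z-\Delta$.

Now let $w\in[z-\Delta,w_\rho)$. For fixed $w$, the point $w^\dagger$ decreases in $\rho$. Since $w^\dagger(\rho)>w_\rho\ge0$,
$$w_+<w^\dagger(\rho)\le w^\dagger(\rho_\Delta).$$
We have $q(w_+)\ge q(w)$, and $q(w^\dagger(\rho_\Delta))>q(w)$ by Steps 1 and 2. Strict unimodality yields $q(w^\dagger(\rho))>q(w)$, which is (A.4). ∎
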